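# Valid Confidence Intervals from Subsampled Deep Neural Networks in Generalized Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled ensembles of deep neural networks (DNNs) are used with the infinitesimal jackknife to attach confidence intervals to subject-specific means. Existing justifications assume the two properties on which coverage depends: that the bias of the network is negligible, and that its Hájek projection does not degenerate. We prove both for ReLU networks of any fixed depth and unrestricted width, fitted by norm-constrained maximum likelihood to exponential family outcomes. The ensemble subsampling method, with no debiasing step or inflation factor, then has asymptotically exact coverage of the true conditional mean at all test points outside a set of vanishing probability. The intervals are minimax optimal in length, up to logarithmic factors, over the function space of the network, and are shorter than $n^{-1/4}$ in every fixed dimension $d\ge 3$. The proof shows that a slightly oversized norm budget makes the estimation error close to an odd function of Gaussian white noise, and that this function has a large linear part.

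## 1 Introduction

Let $y$ be a binary, count or continuous outcome and $x$ a vector of covariates. A DNN gives a flexible estimate of $\mathbb E(y|x)$, but a decision about one subject also requires a confidence interval for that mean. Meng and Li (2025) proposed the ensemble subsampling method (ESM) for this purpose in generalized nonparametric regression models (GNRMs). It averages networks trained on subsamples and estimates the variance by a bias-corrected infinitesimal jackknife.

The method descends from the U-statistic theory of random forests (Mentch and Hooker 2016). For honest trees, Wager and Athey (2018) proved an upper bound on the bias and a lower bound on the Hájek projection. For networks, such bounds have been imposed as assumptions (Fei and Li 2024; Meng and Li 2025; Ghosal, Meng and Li 2026; Li 2026). Meng and Li ask whether their projection condition can be tied to the structure of the network class. Other recent guarantees concern networks with untrained random hidden weights (Ballarin, Gonon and Grigoryeva 2026), or inflated $L_2$ credible balls (Ohn 2026). To our knowledge, ESM intervals have not been proved valid for any deep network with trained hidden layers.

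Risk bounds cannot settle the question. Let $\hat f$ be trained on $r$ of the $n$ observations, and let $\xi_{1,r}(x)$ be the variance of its first Hoeffding component. The leading variance of the ensemble always satisfies
$$\sigma_n^2(x):=\frac{r^2\xi_{1,r}(x)}{n}\le \frac rn\operatorname{Var}\hat f(x).\tag{1}$$
Averaging leaves the bias unchanged, so the squared bias must be much smaller than the risk of $\hat f$. Inequality (1) also shows that a risk of order $r^{-c}$ excludes $\inf_x\xi_{1,r}(x)\gtrsim r^{-1-\varepsilon}$ for $\varepsilon<c$. Thus Assumption 4 of Meng and Li, which their proof uses with small $\varepsilon$, has to be replaced.

We make two contributions. First, for networks with $\ell_1$ constraints on the weights, we compare the estimation error with the projection of white noise onto the network class. The projection is odd and so has mean zero. This makes the squared bias smaller than the risk bound by a factor equal to the norm budget. Second, we show that the first Wiener chaos of the projection is large at most points, and we identify it with the Hájek projection of the trained network. This yields both non-degeneracy and the Lindeberg condition. Together these results prove the validity of ESM.

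Projections of Gaussian noise onto convex sets are a standard way to study least squares (Chatterjee 2014). Our lower bound is related to the Cramér–Rao argument of Song, Chen and Kato (2019), and to the observation that undersmoothed $\ell_1$ estimators nearly solve many score equations (van der Laan, Benkeser and Cai 2019).

Section 2 describes the networks, the model and ESM. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

*Notation.* We write $a\lesssim b$ if $a\le Cb$ for large $n$, where $C$ depends only on the constants in the assumptions. We write $a\lessapprox b$ if this holds up to a power of $\log n$ that depends only on the dimension and depth. In lemmas without $n$, the logarithm is that of the large parameter of the lemma. The covering number of $\mathcal F$ in the uniform norm is $\mathcal N(\delta,\mathcal F)$.

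## 2 The Preamble

### 2.1 Deep Neural Networks

Fix $d\ge3$ and $L\ge2$, and let $\mathcal X=[-1,1]^d$ and $\sigma(t)=\max(t,0)$. Define classes of functions on $\mathbb R^d$ by
$$\mathcal K_0=\{w^\top x+v:\|w\|_1+|v|\le1\},\qquad \mathcal K_{l+1}=\operatorname{conv}\{\pm\sigma(g):g\in\mathcal K_l\}.$$
Thus $\mathcal K_L$ consists of the networks with $L$ hidden layers, of any finite widths, in which each unit's incoming weights and bias have $\ell_1$ norm at most one. Its members are 1-Lipschitz and bounded by 1 on $\mathcal X$. Such classes are studied by Barron and Klusowski (2019), E and Wojtowytsch (2020) and Nakhleh and Nowak (2026).

Let $\mathcal B_l$ be the closure of $\mathcal K_l$ in $C(\mathcal X)$. It is compact, convex and symmetric. Write $\|\cdot\|_{(l)}$ for the norm with unit ball $\mathcal B_l$. Since $f=\sigma(f)-\sigma(-f)$, we have $\|f\|_{(l+1)}\le2\|f\|_{(l)}$.

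The rates are governed by
$$s_1=\frac{d+3}2,\qquad s_{l+1}=\frac d2+2-\frac d{s_l}.$$
By induction, $\max(2,d/2)<s_{l+1}<s_l\le d$. Put
$$s=s_L,\qquad \gamma=s-d/2>0,\qquad \phi_n=n^{-2s/(2s+d)}.$$
Note that $\sqrt{\phi_n}$ is polynomially smaller than $n^{-1/4}$.

### 2.2 Generalized Nonparametric Regression

The observations $z_i=(x_i,y_i)$, $i\le n$, are independent and identically distributed. Given $x$, the outcome has density $\exp\{yf_0(x)-\psi(f_0(x))\}$ with respect to a fixed measure, so $\mathbb E(y|x)=\psi'(f_0(x))$. On $r$ observations, the training loss is
$$\mathcal L_r(f)=\frac1r\sum_{i=1}^r\{-y_if(x_i)+\psi(f(x_i))\}.$$
The base learner $\hat f$ approximately minimizes $\mathcal L_r$ over $\Lambda\mathcal K_L$, where $\Lambda$ is the norm budget. All layers are trained.

### 2.3 Ensemble Subsampling Method (ESM)

Draw $B$ subsets of size $r$ independently and uniformly from $\{1,\dots,n\}$. Train $\hat f^j$ on the $j$th subset and set $\hat f^B=B^{-1}\sum_j\hat f^j$. Let $J_{ji}$ indicate that subset $j$ contains $i$, and let $J_{\cdot i}$ be its average over $j$. At a test point $x$, put
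$$Z_{ji}=(J_{ji}-J_{\cdot i})\{\hat f^j(x)-\hat f^B(x)\},\qquad \hat V_i=\frac1B\sum_jZ_{ji}.$$
The variance estimator of Meng and Li (2025) is
$$\hat\sigma^2=\frac{n(n-1)}{(n-r)^2}\Big\{\sum_i\hat V_i^2-\frac1{B(B-1)}\sum_{i,j}(Z_{ji}-\hat V_i)^2\Big\},\tag{2}$$
which we replace by zero if it is negative. With $q_\alpha$ the $1-\alpha/2$ standard normal quantile, the interval is
$$\mathrm{CI}(x)=\big[\psi'(\hat f^B(x)-q_\alpha\hat\sigma),\ \psi'(\hat f^B(x)+q_\alpha\hat\sigma)\big].$$

## 3 Theoretical Results

Let $g_{1,r}(z)=\mathbb E\{\hat f(x)|z_1=z\}-\mathbb E\hat f(x)$, so that $\xi_{1,r}(x)=\mathbb Eg_{1,r}^2(z_1)$. We use three assumptions.

**Assumption 1.** The function $\psi$ is finite on $\mathbb R$ with $\psi''>0$. The law $\mathbb P_x$ of the covariates has a density on $\mathcal X$ between two positive constants. Moreover, $\|f_0\|_{(L)}\le A$ for a constant $A$.

**Assumption 2.** The learner $\hat f\in\Lambda\mathcal K_L$ is a measurable function of its data and an independent seed. Given the data, its law does not depend on their order. It satisfies $\mathcal L_r(\hat f)\le\inf_{\Lambda\mathcal K_L}\mathcal L_r+\phi_r/\Lambda$.

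**Assumption 3.** For a fixed $\beta\in(0,1)$,
$$\log^{C_0}n\le\Lambda\le n^{c_0},\qquad r=\lfloor n\Lambda^{-\beta}\rfloor,\qquad B\ge\Lambda\sqrt n.$$
Here $C_0$ is sufficiently large and $c_0>0$ sufficiently small, depending only on $(d,L,\beta)$.

Assumption 1 covers Gaussian, logistic, binomial and Poisson regression. It holds for the compositions $g_q\circ\dots\circ g_0$ of Schmidt-Hieber (2020) when $L\ge q+1$ and each component of $g_i$ is an $m_i$-Hölder function of $t_i$ variables with $m_i>(t_i+3)/2$; see Section B.3. Assumption 2 bounds the optimization error. Assumption 3 needs no knowledge of $A$. For example, $\Lambda=\exp(\sqrt{\log n})$, $\beta=1/2$ and $B=n$ satisfy it for every $d$ and $L$ once $n$ is large.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu)$, where $d\nu=\psi''(f_0)\,d\mathbb P_x$. A white noise $G$ is a centered Gaussian process with $\mathbb EG(g)G(h)=\langle g,h\rangle$. Define
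$$\lambda=\Lambda\sqrt r,\qquad D=\lambda^{2d/(2s+d)},\qquad \Pi=\arg\max_{g\in\lambda\mathcal B_L}\{G(g)-\tfrac12\|g\|^2\}.$$
The number $D$ is the effective dimension of the fit.

**Theorem 1.** *Under Assumptions 1–3, the training sample can be coupled with a white noise so that*
$$\mathbb E\|\Pi\|^2\lessapprox D,\qquad \mathbb E\|\sqrt r(\hat f-f_0)-\Pi\|^2\lessapprox D/\Lambda.$$
*Consequently,*
$$\mathbb E\|\hat f-f_0\|^2\lessapprox \frac Dr,\qquad \|\mathbb E\hat f-f_0\|^2\lessapprox\frac{D}{r\Lambda}.$$

The extra factor $1/\Lambda$ in the bias is what overcomes the obstacle in (1). The next result supplies the remaining pointwise properties. Let $\kappa=\min(\beta,1-\beta)/8$.

**Proposition 1.** *Under Assumptions 1–3, for large $n$ there is a nonrandom set $\mathcal A_n\subseteq\mathcal X$ with $\mathbb P_x(\mathcal A_n)\ge1-\Lambda^{-\kappa\gamma/(2d)}$ on which*
$$r\xi_{1,r}(x)\gtrsim\frac{D\Lambda^{-\kappa}}r,\qquad \operatorname{Var}\hat f(x)\le\frac{D\Lambda^{\kappa}}r,\qquad \{\mathbb E\hat f(x)-f_0(x)\}^2\le\frac{D\Lambda^{\kappa-1}}r.$$
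*For every $\epsilon>0$, uniformly on $\mathcal A_n$,*
$$\mathbb E\big[g_{1,r}^2\,1\{g_{1,r}^2>\epsilon n\xi_{1,r}\}\big]=o(\xi_{1,r}).\tag{3}$$

Our main result follows.

**Theorem 2.** *Under Assumptions 1–3, for every sequence of points $x\in\mathcal A_n$,*
$$\frac{\hat f^B(x)-f_0(x)}{\sigma_n(x)}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma^2}{\sigma_n^2(x)}\xrightarrow{p}1,\qquad \sigma_n(x)\le\Lambda\sqrt{\phi_n}.$$
*Hence $\mathrm{CI}(x)$ has length $O_p(\Lambda\sqrt{\phi_n})$, and*
$$\sup_{\|f_0\|_{(L)}\le A}\ \sup_{x\in\mathcal A_n(f_0)}\big|\mathbb P\{\mathbb E(y|x)\in\mathrm{CI}(x)\}-(1-\alpha)\big|\to0.$$

With $\Lambda=\log^{C_0}n$, the length is $\sqrt{\phi_n}$ up to logarithmic factors, and so is $o_p(n^{-1/4})$. Linear smoothers, including kernel methods, suffer the curse of dimensionality in mean squared error already over shallow networks (Parhi and Nowak 2023). The last theorem shows that the exponent of the length cannot be improved.

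**Theorem 3.** *Let $\psi$ and $\mathbb P_x$ satisfy Assumption 1, and let $X\sim\mathbb P_x$ be independent of the data. There is a constant $C$ such that, for large $n$, every estimator $\tilde f$ satisfies*
$$\sup_{f_0\in\mathcal B_L}\mathbb P\big\{|\tilde f(X)-f_0(X)|\ge\sqrt{\phi_n}/\log^Cn\big\}\ge1/3.$$

Take $\tilde f$ to be the midpoint of an interval for $f_0(x)$. Then no procedure that is uniformly valid at most points, with $\alpha<1/3$, can be uniformly shorter than $\sqrt{\phi_n}/\log^Cn$.

*Remark.* An exceptional set is unavoidable at this length. For any $x_*$, the function $\sigma(\delta-\|x-x_*\|_1)$ has bounded $\|\cdot\|_{(L)}$ norm, height $\delta$, and squared $L_2$ norm of order $\delta^{d+2}$. It cannot be distinguished from zero when $\delta=o(n^{-1/(d+2)})$, and $n^{-1/(d+2)}\gg n^{-1/4}$.

## 4 Discussion

The results explain how the two tuning parameters of ESM interact. The norm budget reduces the squared bias by a factor $\Lambda$ relative to the variance of one network. Subsampling reduces that variance by a factor $n/r$ and makes the average normal. The intervals are valid when $n/r$ is a power of $\Lambda$ strictly between zero and one. For independent treated and control samples, Theorem 2 and the delta method also justify the intervals for conditional treatment effects suggested by Meng and Li, at points in both good sets.

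There are several limitations. We use norm constraints in place of the sparsity constraint of Meng and Li, because the proof needs a convex function class. Assumption 2 requires nearly global optimization, and we do not prove that gradient descent achieves it. The length is optimal over $\mathcal B_L$, but need not be optimal over smaller compositional classes. Finally, $d$ and $L$ are fixed and the logarithmic factors may be large, so we make no finite-sample claim.

# Supplementary Material

## A Additional Lemmas and Proofs of Theorems

### A.1 Preliminaries

We need three properties of the network class, which are proved in Section B.

**Lemma 1.** *For each $l\ge1$, on every fixed cube, $\log\mathcal N(\delta,\mathcal K_l)\lessapprox\delta^{-d/s_l}$.*

Since $d/s<2$, Dudley's entropy integral converges. Hence $G$ has a version that is continuous on $\mathcal B_L$ and linear on its span, and $\sup_{\mathcal B_L}|G|$ has bounded moments of every order. In particular, $\Pi$ exists and is unique.

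For an integer $\omega\ge2$, let $m=(2\omega+1)^d$. Let $\varphi_1,\dots,\varphi_m$ be the real trigonometric basis with frequencies in $\pi\{-\omega,\dots,\omega\}^d$, orthonormal under the uniform distribution on $\mathcal X$. Then $\sum_j\varphi_j^2\equiv m$.

**Lemma 2.** *If $(\zeta_j)$ is a centered Gaussian vector with covariance at most the identity, then*
$$\Big(\mathbb E\Big\|\sum_j\zeta_j\varphi_j\Big\|_{(L)}^2\Big)^{1/2}\lessapprox m^{1+\gamma/d}.$$

Let $\varepsilon_i=y_i-\psi'(f_0(x_i))$ and $S_k(g)=k^{-1/2}\sum_{i\le k}\varepsilon_ig(x_i)$.

**Lemma 3.** *For each $k\ge2$, the sample $z_1,\dots,z_k$ can be coupled with a white noise $G$ so that $\mathbb E\sup_{\mathcal B_L}|S_k-G|\lessapprox k^{-\gamma/(2s)}$.*

Because $|f_0|\le A$, the errors are conditionally sub-exponential with uniform constants. Bernstein's inequality therefore gives, with probability at least $1-2e^{-t}$,
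$$|S_k(g)|\lesssim\|g\|\sqrt t+\|g\|_\infty t/\sqrt k.\tag{A.1}$$
We also record that
$$\lambda=D^{1+\gamma/d},\qquad (\lambda/\sqrt D)^{d/s}=D,\qquad r^{1/3}\le r\phi_r\le D\le\min(\lambda,\Lambda n\phi_n).\tag{A.2}$$

### A.2 Proof of Theorem 1

Put $\hat g=\sqrt r(\hat f-f_0)$, $M(g)=G(g)-\|g\|^2/2$ and $M^*=M(\Pi)\ge0$. The empirical counterpart of $M$ is the concave function
$$M_r(g)=r\{\mathcal L_r(f_0)-\mathcal L_r(f_0+g/\sqrt r)\}=:S_r(g)-Q_r(g).$$
By Assumption 2 and (A.2), $\hat g$ maximizes $M_r$ to within $D/\Lambda$ over $\mathcal H=\lambda\mathcal B_L-\sqrt rf_0$. With $a=A/\Lambda$,
$$(1-a)\lambda\mathcal B_L\subseteq\mathcal H\subseteq(1+a)\lambda\mathcal B_L.\tag{A.3}$$

*Step 1: coupling.* Let $k=\lceil r\Lambda^{-1/2}\rceil$ and $t=k/r$. Apply Lemma 3 independently to the first $k$ and the last $r-k$ observations, obtaining white noises $G'$ and $G''$. Set $G=\sqrt t\,G'+\sqrt{1-t}\,G''$. Since $\gamma/(2s)<1/2$, for small $c_0$,
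$$\mathbb E\sup_{2\lambda\mathcal B_L}|S_r-G|\lessapprox\lambda r^{-\gamma/(2s)}\le D\Lambda\, r^{\gamma/(2s+d)-\gamma/(2s)}\le D/\Lambda.\tag{A.4}$$

*Step 2: localization.* Let $R$ be a power of $\log n$, chosen below, and let $\mathcal C=\{g\in2\lambda\mathcal B_L:\|g\|\le R\sqrt D\}$. For $g\in\mathcal C$, the function $h=g/\sqrt r$ is $2\Lambda$-Lipschitz. Integrating over a ball of radius $\|h\|_\infty/(4\Lambda)$ around a maximizer of $|h|$ gives
$$\|h\|_\infty^{d+2}\lesssim\Lambda^d\|h\|^2\le\Lambda^{d+1}R^2r^{-1/2}.$$
Thus $\|g\|_\infty\le\sqrt r\Lambda^{-2}$ on $\mathcal C$ if $c_0$ is small.

By Lemma 1, $\mathcal C$ contains uniform nets of radius $\delta_j=2^{-j}\sqrt D$ with log-cardinality $\lessapprox H_j:=D2^{jd/s}$. Chain $S_r$ through these nets up to the last $j_*$ with $H_{j_*}\le r$, using (A.1) and a union bound. The first net contributes $\lessapprox RD$. The increments at level $j$ contribute $\lessapprox\delta_j\sqrt{H_j}=D2^{-j(1-d/(2s))}$. The remainder is at most $\delta_{j_*}r^{-1/2}\sum_i|\varepsilon_i|\lesssim D$, except with exponentially small probability. For $G$, continue the chain indefinitely. With probability at least $1-n^{-20}$, we obtain
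$$\sup_{\mathcal C}(|S_r|+|G|)\le RD\log^{C_1}n,\tag{A.5}$$
where $C_1$ does not depend on $R$. Choose $R=\log^{C_1+1}n$.

Next let $\|g\|_r^2=r^{-1}\sum_i\psi''(f_0(x_i))g(x_i)^2$. Take a net in $\mathcal C$ of radius $\sqrt D/\Lambda$, whose log-cardinality is $\lessapprox H:=D\Lambda^2$. On this net, Bernstein's inequality gives
$$\big|\|g\|_r^2-\|g\|^2\big|\lessapprox\|g\|_\infty\|g\|\sqrt{H/r}+\|g\|_\infty^2H/r\lessapprox D/\Lambda$$
with probability at least $1-n^{-20}$. Passing from the net to $\mathcal C$ changes both squared norms by $\lessapprox D/\Lambda$. Taylor's formula gives $Q_r(g)=\frac12\|g\|_r^2\{1+O(\Lambda^{-2})\}$ on $\mathcal C$. Hence
$$\sup_{\mathcal C}\big|Q_r(g)-\tfrac12\|g\|^2\big|\lessapprox D/\Lambda.\tag{A.6}$$

Let $\Omega$ be the event on which (A.5) and (A.6) hold. On $\Omega$, for large $C_0$, both $M$ and $M_r$ are below $-D$ at all $g\in\mathcal C$ with $\|g\|=R\sqrt D$. Both are concave and vanish at zero, while $M(\Pi)\ge0$ and $M_r(\hat g)\ge-D/\Lambda$. Therefore $\Pi,\hat g\in\mathcal C$ on $\Omega$.

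Off $\Omega$ we use $\|\hat g\|+\|\Pi\|\lesssim\lambda$ and $M^*\le\lambda\sup_{\mathcal B_L}G$, so this event contributes negligibly to second moments. In particular,
$$\mathbb E\|\Pi\|^2\lessapprox D,\qquad \mathbb E(M^*)^2\lessapprox D^2.\tag{A.7}$$

*Step 3: comparison of the maximizers.* Let $\eta=\sup_{\mathcal C}|M_r-M|$. By (A.4) and (A.6), $\mathbb E(\eta1_\Omega)\lessapprox D/\Lambda$. By (A.3), $(1-a)\Pi\in\mathcal H$. On $\Omega$, concavity then gives
$$M(\hat g)\ge M((1-a)\Pi)-2\eta-D/\Lambda\ge(1-a)M^*-2\eta-D/\Lambda.$$
The function $\tilde g=\hat g/(1+a)$ lies in $\lambda\mathcal B_L$ and satisfies $M(\tilde g)\ge M(\hat g)/(1+a)$. By strong concavity,
$$\tfrac12\|\tilde g-\Pi\|^2\le M^*-M(\tilde g)\le2aM^*+2\eta+D/\Lambda.$$
Also $\|\hat g-\tilde g\|^2\le a^2R^2D$. Taking expectations proves $\mathbb E\|\hat g-\Pi\|^2\lessapprox D/\Lambda$.

Since $\mathcal B_L$ is symmetric, replacing $G$ by $-G$ replaces $\Pi$ by $-\Pi$. Thus $\mathbb E\Pi=0$, and the bias bound follows from Jensen's inequality. ∎

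### A.3 Proof of Proposition 1

*Step 1: the linear part of $\Pi$.* Let $G(w_x)$, with $w_x\in L_2(\nu)$, be the first Wiener chaos of $\Pi(x)$. Define $Te=\mathbb E\{G(e)\Pi\}$, so that $(Te)(x)=\langle w_x,e\rangle$. The optimality condition for $\Pi$ is
$$G(g-\Pi)-\langle\Pi,g-\Pi\rangle\le0\qquad(g\in\lambda\mathcal B_L).\tag{A.8}$$

Let $\Pi_u$ be the maximizer when $G$ is replaced by $G+u\langle e,\cdot\rangle$. Adding the two optimality conditions gives $\|\Pi_u-\Pi\|^2\le u\langle e,\Pi_u-\Pi\rangle$. By Jensen's inequality, $\|\mathbb E\Pi_u\|^2\le u\langle e,\mathbb E\Pi_u\rangle$. The Cameron–Martin formula gives $\mathbb E\Pi_u=\mathbb E[\Pi\exp\{uG(e)-u^2\|e\|^2/2\}]$, so $u^{-1}\mathbb E\Pi_u\to Te$ as $u\downarrow0$. Hence $\|Te\|^2\le\langle e,Te\rangle$, or equivalently
$$\|e-Te\|^2\le\langle e,e-Te\rangle.\tag{A.9}$$

We test (A.8) against the low-frequency part of the noise itself. Let $U=\sum_{j\le m}G(\varphi_j)\varphi_j$ and take $g=\lambda U/\|U\|_{(L)}$. Since $G(\Pi)-\|\Pi\|^2\le M^*$,
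$$G(U)-\langle\Pi,U\rangle\le\|U\|_{(L)}M^*/\lambda.$$
The left side has expectation $\sum_j\langle\varphi_j,\varphi_j-T\varphi_j\rangle$. The covariance of $(G(\varphi_j))$ is at most a constant times the identity, because $\nu$ has a bounded density. Thus (A.9), Cauchy–Schwarz, Lemma 2 and (A.7) give
$$\sum_j\|\varphi_j-T\varphi_j\|^2\lessapprox m^{1+\gamma/d}D/\lambda=m\,(m/D)^{\gamma/d}.$$

Choose $m\asymp D\Lambda^{-\kappa}$. By Markov's inequality, $\sum_j(\varphi_j-T\varphi_j)^2(x)\le m/4$ outside a set of probability $\lessapprox\Lambda^{-\kappa\gamma/d}$. At the remaining points, the identity $\sum_j\varphi_j^2(x)=m$ and Bessel's inequality give
$$m/4\le\sum_j(T\varphi_j)^2(x)=\sum_j\langle w_x,\varphi_j\rangle^2\lesssim\|w_x\|^2.$$

*Step 2: the good set.* For a small constant $c>0$, let $\mathcal A_n$ be the set where
$$\|w_x\|^2\ge cD\Lambda^{-\kappa},\qquad \mathbb E\hat g(x)^2+\mathbb E\Pi(x)^2\le D\Lambda^\kappa,\qquad \mathbb E\{\hat g(x)-\Pi(x)\}^2\le D\Lambda^{\kappa-1}.\tag{A.10}$$
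By Step 1 and Theorem 1, its complement has probability $\lessapprox\Lambda^{-\kappa\gamma/d}$. This is at most $\Lambda^{-\kappa\gamma/(2d)}$ for large $C_0$. The variance and bias bounds follow from (A.10) and $\mathbb E\Pi(x)=0$.

*Step 3: the Hájek projection.* Fix $x\in\mathcal A_n$, and condition on the first block $\mathcal F=\sigma(z_1,\dots,z_k,G')$ of the coupling. Let $V_j$ be the variance of an order-$j$ Hoeffding component of $\hat g(x)$, averaged over the seed. Then
$$\mathbb E\{\hat g(x)|\mathcal F\}=\mathbb E\hat g(x)+\sqrt r\sum_{i\le k}g_{1,r}(z_i)+R_1,\qquad \mathbb ER_1^2=\sum_{j\ge2}\binom kjV_j\le t^2\,\mathbb E\hat g(x)^2,$$
because $\binom kj\le t^j\binom rj$. Conditioning on $G'$ maps the $j$th Wiener chaos in $G$ to $t^{j/2}$ times the same chaos in $G'$. Thus
$$\mathbb E\{\Pi(x)|\mathcal F\}=\sqrt t\,G'(w_x)+R_2,\qquad \mathbb ER_2^2\le t^2\,\mathbb E\Pi(x)^2.$$
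Since $t^2\asymp\Lambda^{-1}$, (A.10) yields
$$\frac{\mathbb E\{\sqrt r\sum_{i\le k}g_{1,r}(z_i)-\sqrt t\,G'(w_x)\}^2}{t\|w_x\|^2}\lesssim\Lambda^{2\kappa-1/2}\to0.$$

Comparing variances gives $r^2\xi_{1,r}(x)/\|w_x\|^2\to1$, which proves the lower bound. The same display shows that $(k\xi_{1,r})^{-1/2}\sum_{i\le k}g_{1,r}(z_i)$ converges to $N(0,1)$ along every sequence of good points. Its summands are independent with variance $1/k\to0$. Feller's converse to the Lindeberg theorem gives (3) with $k$ in place of $n$, which implies (3). ∎

### A.4 Proof of Theorem 2

All preceding bounds are uniform in $f_0$, so we may let both $f_0$ and $x\in\mathcal A_n$ vary with $n$. Write $\rho=r/n$, $v=\operatorname{Var}\hat f(x)$ and $\sigma_n=\sigma_n(x)$. Proposition 1 gives
$$\frac{\rho v}{\sigma_n^2}\lesssim\Lambda^{2\kappa},\qquad \frac{\rho^2v}{\sigma_n^2}\lesssim\Lambda^{2\kappa-\beta}\to0,\qquad \frac{\{\mathbb E\hat f(x)-f_0(x)\}^2}{\sigma_n^2}\lesssim\Lambda^{2\kappa+\beta-1}\to0.\tag{A.11}$$
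With (1) and (A.2), it also gives $1/n\lesssim\sigma_n^2\le\Lambda^2\phi_n$. Since $B\ge\Lambda\sqrt n$ and $\sqrt{\rho r}=\rho\sqrt n$,
$$\frac{v\log^2n}B+\frac{v\sqrt{\rho r}\log n}B+\frac{vr}{B^2}=o(\sigma_n^2).\tag{A.12}$$

*Step 1: normality.* Let $\mathbb E_*$ denote expectation given the data, and let $\bar f=\mathbb E_*\hat f^1(x)$. The Monte Carlo error satisfies $\mathbb E\{\hat f^B(x)-\bar f\}^2\le v/B$.

Now let $V_j$ denote the Hoeffding variances of the seed average of $\hat f(x)$, so $\sum_j\binom rjV_j\le v$. A given set of $j$ indices lies in a subsample with probability $\pi_j=\binom rj/\binom nj\le\rho^j$. Hence
$$\mathbb E\Big\{\bar f-\mathbb E\hat f(x)-\rho\sum_{i\le n}g_{1,r}(z_i)\Big\}^2=\sum_{j\ge2}\pi_j\binom rjV_j\le\rho^2v.$$
The linear term has variance $\sigma_n^2$ and is asymptotically normal by (3). The other terms and the bias are negligible by (A.11) and (A.12).

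*Step 2: the complete jackknife.* Let $a_j=\hat f^j(x)-\bar f$ and $u_j=(J_{ji}-\rho)_{i\le n}$. Given the data, the pairs $(a_j,u_j)$ are independent and centered, with
$$\operatorname{Cov}(u_j)=\frac{r(n-r)}{n(n-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq\rho I.$$
Decompose $\mu:=\mathbb E_*(a_ju_j)=\operatorname{Cov}(u_j)(g_{1,r}(z_i))_{i\le n}+\mu'$. By (3) and truncation, $(n\xi_{1,r})^{-1}\sum_ig_{1,r}^2(z_i)\to1$ in probability. So the first vector has squared norm $\sigma_n^2\{1+o_p(1)\}$.

A Hoeffding component on a set of $j\ge2$ indices enters $\mu'_i$ with coefficient $\pi_j(1-\rho)$ if $i$ is in the set, and $-\pi_j(1-\rho)j/(n-j)$ otherwise. By orthogonality, for $\rho\le1/2$,
$$\mathbb E\|\mu'\|_2^2\le\sum_{j\ge2}2j\,\pi_j\binom rjV_j\le4\rho^2v.$$
Thus $\|\mu\|_2^2/\sigma_n^2\to1$ in probability.

*Step 3: finitely many networks.* Define
$$W=\frac1{B(B-1)}\sum_{j\ne j'}a_ja_{j'}u_j^\top u_{j'},\qquad q_j=\frac1{B-1}\sum_{j'\ne j}u_j^\top u_{j'}.$$
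The braces in (2) equal the average of $Z_j^\top Z_{j'}$ over $j\ne j'$, where $Z_j=(a_j-\bar a)(u_j-\bar u)$. Expanding, they equal
$$W-\frac{2\bar a}B\sum_ja_jq_j+\frac{\bar a^2}B\sum_jq_j+\frac1{B(B-1)}\sum_j(a_j-\bar a)^2(2u_j^\top\bar u-\|\bar u\|_2^2).$$
We have $\mathbb Ea_j^2\le v$, $\mathbb E\bar a^2\le v/B$ and $\mathbb E\|\bar u\|_2^2\le r/B$. Moreover, $\mathbb E_*(q_j^2|a_j,u_j)\le\rho r/(B-1)$ and $|u_j^\top\bar u|\le r/B+|q_j|$. The last three terms are therefore $O_p(v\sqrt{\rho r}/B+vr/B^2)=o_p(\sigma_n^2)$.

Finally, $\mathbb E_*W=\|\mu\|_2^2$, and the variance formula for a U-statistic of order two gives
$$\operatorname{Var}_*W\lesssim B^{-1}\mathbb E_*\{a_1^2(u_1^\top\mu)^2\}+B^{-2}\mathbb E_*\{a_1^2a_2^2(u_1^\top u_2)^2\}.$$
Bernstein's inequality remains valid for sampling without replacement (Hoeffding 1963, Theorem 4). So for fixed $w$, with probability at least $1-n^{-20}$,
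$$|u_1^\top w|\lesssim(\sqrt\rho\|w\|_2+\|w\|_\infty)\log n.$$
Apply this to $w=\mu$ and $w=u_2$, and use $|a_j|\le2\Lambda$ on the exceptional event. With $v_*=\mathbb E_*a_1^2=O_p(v)$,
$$\operatorname{Var}_*W\lesssim\Big(\frac{v_*\|\mu\|_2^2}B+\frac{v_*^2\rho r}{B^2}\Big)\log^2n+n^{-4}=o_p(\sigma_n^4)$$
by (A.12). The prefactor in (2) tends to one, so $\hat\sigma^2/\sigma_n^2\to1$ in probability. Coverage and length follow because $\psi'$ is strictly increasing and locally Lipschitz. ∎

### A.5 Proof of Theorem 3

Let $f=n^{-1/2}\sum_{j\le m}\zeta_j\varphi_j$ with independent standard normal $\zeta_j$ and $m\asymp n\phi_n/\log^{C_2}n$. Since $(n\phi_n)^{1+\gamma/d}=\sqrt n$, Lemma 2 gives $\mathbb P(f\in\mathcal B_L)\to1$ for large $C_2$.

Fix $x$ and a small constant $u>0$, and put
$$f'=f+u(nm)^{-1/2}\sum_j\varphi_j(x)\varphi_j.$$
Then $f'(x)-f(x)=u\sqrt{m/n}$. The Gaussian coefficient vector has been shifted by a vector of length $u$, so the laws of $f$ and $f'$ are within total variation distance $u$. When both functions lie in $\mathcal B_L$, the corresponding laws of the data have Kullback–Leibler divergence $O(u^2)$.

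Define
$$e(f)=1\{f\in\mathcal B_L\}\,\mathbb P_f\big\{|\tilde f(x)-f(x)|\ge\tfrac u2\sqrt{m/n}\big\}.$$
By Pinsker's inequality, $e(f)+e(f')\ge1-Cu$ when $f,f'\in\mathcal B_L$. Averaging over $f$ gives $2\mathbb Ee(f)\ge1-C'u-o(1)$, uniformly in $x$. Choose $u$ small and integrate over $\mathbb P_x$. The supremum over $f_0$ is at least this average. ∎

## B Proofs in Section A

### B.1 Convexity and Interpolation

Call $F$ a *control* of $g$ if $F+g$ and $F-g$ are convex on $\mathbb R^d$. A control is itself convex. If $F$ controls $g$, then $F+\sigma(-g)$ controls $\pm\sigma(g)$, since adding and subtracting $\sigma(g)$ gives $\max(F+g,F-g)$ and $F-g$. Controls can be averaged. By induction, every member of $\mathcal K_l$ has an $l$-Lipschitz control.

The next lemma is a functional form of the polytope approximation of Bronshtein and Ivanov (1975).

**Lemma 4.** *Fix a cube $\mathcal Q$ and $K>0$. There is a cube $\mathcal Q'\supseteq\mathcal Q$ with the following property. For each $\delta\in(0,1)$, with $N=\delta^{-d/2}$, there are $e^{O(N)}$ operators*
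$$Pg(x)=\sum_i\theta_i(x)g(x_i),\qquad x\in\mathcal Q,$$
*each with $O(N)$ nodes $x_i\in\mathcal Q'$ and probability weights $\theta_i(x)$ satisfying*
$$\sum_i\theta_i(x)x_i=x,\qquad \sum_i\theta_i(x)\|x_i-x\|_2^2\le2\delta.$$
*For every convex $K$-Lipschitz $F$ on $\mathbb R^d$, one of them satisfies $PF-F\le3\delta$ on $\mathcal Q$.*

*Proof.* We may assume $F(0)=0$. Let $\Phi=F+\|\cdot\|_2^2/2$. Its convex conjugate $\Phi^*$ has a 1-Lipschitz gradient and satisfies
$$\|\nabla\Phi^*(y)-y\|_2\le K,\qquad \Phi^*(y)\ge\tfrac12(\|y\|_2-K)_+^2,\qquad \Phi^*(0)\le \tfrac12K^2.$$
Take a $\sqrt{2\delta}$-net $(y_i)$ of the ball of radius $R$, and set $x_i=\nabla\Phi^*(y_i)$. The maximum of the tangent planes, $\ell(y)=\max_i\{y^\top x_i-\Phi(x_i)\}$, lies between $\Phi^*-\delta$ and $\Phi^*$ on the ball.

For a large constant $R$ and all $x\in\mathcal Q$, the concave function $y^\top x-\ell(y)$ is smaller on the boundary of the ball than at zero. Its global supremum is therefore attained in the ball, and is at most $\Phi(x)+\delta$. By linear programming duality, there are probability weights with barycenter $x$ and $\sum_i\theta_i\Phi(x_i)\le\Phi(x)+\delta$. That is,
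$$(PF-F)(x)+\tfrac12\sum_i\theta_i\|x_i-x\|_2^2\le\delta,$$
and both terms are nonnegative.

Choose $\mathcal Q'$ to contain $\mathcal Q$ and the ball of radius $R+K$. Uniformly bounded, uniformly Lipschitz convex functions on a cube have entropy $O(\delta^{-d/2})$ in the uniform norm (Bronshtein 1976). Construct one operator for each member of a $\delta$-net of the admissible $F$ on $\mathcal Q'$. Replacing $F$ by its net point changes $PF-F$ by at most $2\delta$. ∎

### B.2 Proof of Lemma 1

We combine Lemma 4 with Maurey's sampling argument, in the variance-reduced form of Makovoz (1996). For $l=1$, the exponent is that of Siegel and Xu (2021).

Fix the cube and a large $N$, and let $\delta=N^{-2/d}$. For an operator from Lemma 4, put $\Delta=P-I$. This is nonnegative on convex functions, so $|\Delta g|\le\Delta F$ whenever $F$ controls $g$.

*Induction step.* Suppose the lemma holds for $l\ge1$, and put $p=d/s_l\in[1,2)$. The class $\mathcal D=\{\pm\sigma(g):g\in\mathcal K_l\}$ contains $2^{-j}$-nets on $\mathcal Q'$ of log-cardinality $\lessapprox2^{jp}$. For $h\in\mathcal D$, let $h_j$ be a nearest net point, let $h_{-1}=0$, and set $u_j=h_j-h_{j-1}$. Each $u_j$ is $O(2^{-j})$ on $\mathcal Q'$, has a $2(l+1)$-Lipschitz control $F_j$, and ranges over a set of log-cardinality $\lessapprox2^{jp}$. Let $j_*$ be the last index with $2^{j_*p}\le N$.

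Write $f\in\mathcal K_{l+1}$ as $\mathbb Eh$ for a finitely supported random $h\in\mathcal D$. Choose $P$ for the single convex function $(j_*+1)^{-1}\sum_{j\le j_*}\mathbb EF_j$. At every $x\in\mathcal Q$, we then have $\mathbb E|\Delta u_j(x)|\le3(j_*+1)\delta$ and $|\Delta u_j(x)|\lesssim2^{-j}$. Therefore
$$\mathbb E\{\Delta u_j(x)\}^2\lessapprox2^{-j}\min(\delta,2^{-j})\le\delta^{2-p}2^{-jp}.\tag{B.1}$$

Average $\lceil N2^{-jp}\rceil$ independent copies of $\Delta u_j$. By Bernstein's inequality and a union bound, some realization approximates $\mathbb E\Delta u_j$ on a grid of mesh $1/N$ with error
$$\lessapprox(\delta^{2-p}/N)^{1/2}+2^{j(p-1)}/N\le N^{-s_{l+1}/d}+N^{-s_l/d}.$$
The remainder $\Delta(h-h_{j_*})$ is $O(N^{-s_l/d})$.

Since $f=Pf-\Delta f$, the following data determine $f$ on the grid to accuracy $\lessapprox N^{-s_{l+1}/d}$: the operator $P$, the values of $f$ at its nodes rounded to multiples of $1/N$, and the sampled increments. By the Lipschitz property, they determine $f$ on all of $\mathcal Q$ to the same order. The number of possible data has logarithm $\lessapprox N$. This proves the bound for $l+1$.

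*Base case.* For $l=0$, the class $\mathcal D$ has a $1/N$-net of cardinality $N^{O(1)}$. Use the single term $u$, the nearest net point, and choose $P$ for the mean of its control. Then $\mathbb E|\Delta u|\le3\delta$, while $|\Delta u|\le\sqrt{2\delta}$ by the Lipschitz property. Hence $\mathbb E(\Delta u)^2\lesssim\delta^{3/2}$. Averaging $N$ copies gives error $\lessapprox\delta^{3/4}N^{-1/2}+N^{-1}\lesssim N^{-s_1/d}$, and the same count applies. ∎

### B.3 Proof of Lemma 2

For complex functions, let $\|\cdot\|_{(l)}$ be the sum of the norms of the real and imaginary parts. We use three inequalities.

First, Taylor's formula with integral remainder writes a ridge function as an integral of ReLU units. For a unit vector $\theta$, it gives $\|u(\theta^\top\cdot)\|_{(1)}\lesssim\|u\|_{H^2(-\sqrt d,\sqrt d)}$. In particular, $e_j(x)=\exp(i\pi j^\top x)$ satisfies
$$\|e_j\|_{(l)}\lesssim1+\|j\|_2^2.\tag{B.2}$$

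Second, we recall the argument of Mao, Siegel and Xu (2024). Fourier inversion in polar coordinates gives $f(x)=c\int_{S^{d-1}}u_\theta(\theta^\top x)\,d\theta$, where $\hat u_\theta(t)=|t|^{d-1}\hat f(t\theta)$ and hats here denote Fourier transforms. By Cauchy–Schwarz and Plancherel,
$$\|f\|_{(1)}^2\lesssim\int\|u_\theta\|_{H^2(\mathbb R)}^2d\theta\lesssim\int\|y\|_2^{d-1}(1+\|y\|_2^2)^2|\hat f(y)|^2dy\lesssim\|f\|_{H^{(d+3)/2}(\mathbb R^d)}^2.\tag{B.3}$$
This holds in every dimension and on any fixed cube. It also proves the inclusion of compositional classes stated in Section 3. Each component has a compactly supported extension in $H^{(t_i+3)/2}$, and substituting functions of bounded $\|\cdot\|_{(l)}$ norm into a shallow network of bounded norm gives bounded $\|\cdot\|_{(l+1)}$ norm.

Third,
$$\|fg\|_{(l+1)}\lesssim\|f\|_\infty\|g\|_{(l)}+\|g\|_\infty\|f\|_{(l)}.\tag{B.4}$$
To see this for real functions, normalize $\|f\|_\infty=\|g\|_\infty=1$, so that both network norms are at least one. Then use $4fg=(f+g)^2-(f-g)^2$ and $z^2=2\int_0^2\{\sigma(z-t)+\sigma(-z-t)\}\,dt$ for $|z|\le2$. The complex case follows by taking real and imaginary parts.

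Now let $U=\sum_j\zeta_je_j$, where $j$ runs over any subset of $\{-\omega,\dots,\omega\}^d$ and the real and imaginary parts of the $\zeta_j$ are independent standard normals. We claim that
$$(\mathbb E\|U\|_{(l)}^2)^{1/2}\lessapprox\omega^{s_l+d/2}.\tag{B.5}$$
For $l=1$, apply (B.3) to $U$ times a fixed smooth cutoff equal to one on $\mathcal X$.

Suppose (B.5) holds for $l$, and put $\omega'=\lceil\omega^{2/s_l}\rceil\le\omega$. Split the frequencies into $O((\omega/\omega')^d)$ boxes of side at most $\omega'$. This writes $U=\sum_be_{j_b}U_b$, where each $U_b$ has the same form with $\omega'$ in place of $\omega$. A Gaussian maximal inequality on a fine grid gives $(\mathbb E\|U_b\|_\infty^2)^{1/2}\lessapprox(\omega')^{d/2}$. By (B.2) and (B.4),
$$(\mathbb E\|U\|_{(l+1)}^2)^{1/2}\lessapprox(\omega/\omega')^d(\omega')^{d/2}\{(\omega')^{s_l}+\omega^2\}\lesssim\omega^{d+2-d/s_l}=\omega^{s_{l+1}+d/2}.$$
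This proves (B.5).

For the full set of frequencies, $\operatorname{Re}U$ has the law of $\sum_j\zeta_j\varphi_j$ with independent real standard normal coefficients. Also $\omega^{s+d/2}\asymp m^{1+\gamma/d}$. For a smaller covariance, add an independent Gaussian vector and apply Jensen's inequality. ∎

### B.4 Proof of Lemma 3

We couple the two processes on small cells, in the spirit of Rio (1994). Partition $\mathcal X$ into $\omega^d$ equal cubes $I$, with $\omega=\lceil k^{1/(2s)}\rceil$. Let $\bar g=\sum_Ig_I1_I$, where $g_I$ is the Lebesgue average of $g$ on $I$.

*Step 1: variation within cells.* Put $p=d/s_{L-1}$, so that $\gamma=2-p$. By linearity, the suprema of $|S_k(g-\bar g)|$ and $|G(g-\bar g)|$ over $\mathcal B_L$ equal those over $\{\pm\sigma(g):g\in\mathcal K_{L-1}\}$. Chain this class as in Section B.2, with nets on $[-2,2]^d$.

Let $u$ be an increment at level $j$, and let $F$ be its control, with $F(0)=0$. Let $\chi\ge0$ be a smooth cutoff supported in $(-2,2)^d$ and equal to one on $\mathcal X$. Write $\nabla^2$ for the Laplacian. After mollification, $|\nabla^2u|\le\nabla^2F$. Integration by parts gives
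$$\int\chi\|\nabla u\|_2^2=-\int\chi u\nabla^2u+\tfrac12\int u^2\nabla^2\chi\lesssim2^{-j}\int F\nabla^2\chi+4^{-j}\lesssim2^{-j}.$$
By the Poincaré inequality on each cell and the last inequality in (B.1),
$$\|u-\bar u\|^2\lesssim2^{-j}\min(\omega^{-2},2^{-j})\le\omega^{-2\gamma}2^{-jp}.$$

By (A.1), level $j$ contributes $\lessapprox\omega^{-\gamma}+2^{j(p-1)}/\sqrt k$ to the expected supremum for $S_k$. Stop at the last $j_*$ with $2^{j_*p}\le k$. The remainder contributes $O(\sqrt k\,2^{-j_*})=O(k^{-\gamma/(2p)})$. For $G$, each level up to $j_*$ contributes $\lessapprox\omega^{-\gamma}$, and the later levels sum to $\lessapprox2^{-j_*\gamma/2}$. Since $p<2<s$,
$$\mathbb E\sup_{\mathcal B_L}\{|S_k(g-\bar g)|+|G(g-\bar g)|\}\lessapprox\omega^{-\gamma}+k^{-\gamma/(2p)}\lesssim k^{-\gamma/(2s)}.\tag{B.6}$$

*Step 2: cell totals.* We use the following theorem (Rio 2009; Bobkov 2018, Theorem 1.1). If $\eta_i$ are independent and centered with total variance $v>0$, then $\sum_i\eta_i$ can be coupled with a $N(0,v)$ variable so that their mean squared difference is at most $Cv^{-1}\sum_i\mathbb E\eta_i^4$.

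Given the covariates, the variables $S_k(1_I)$ are independent and centered, with variances $\hat\nu(I)=k^{-1}\sum_i\psi''(f_0(x_i))1_I(x_i)$. Apply the theorem conditionally, and independently in each cell. It gives standard normals $\zeta_I$, independent of each other and of the covariates, with
$$\mathbb E\{S_k(1_I)-\hat\nu(I)^{1/2}\zeta_I\}^2\lesssim1/k.$$
For an empty cell, take a fresh normal variable. We also have
$$\mathbb E\{\hat\nu(I)^{1/2}-\nu(I)^{1/2}\}^2\le\operatorname{Var}\hat\nu(I)/\nu(I)\lesssim1/k.$$
Define $G(1_I)=\nu(I)^{1/2}\zeta_I$. Extend $G$ by an independent white noise on the orthogonal complement of the cell indicators.

The differences $d_I=S_k(1_I)-G(1_I)$ are conditionally independent and centered, and $\mathbb E\sum_Id_I^2\lesssim\omega^d/k$. Symmetrize conditionally on the covariates. Given $(d_I)$, the resulting Rademacher process is sub-Gaussian for the metric $(\sum_Id_I^2)^{1/2}\|g-g'\|_\infty$. Dudley's inequality and Lemma 1 give
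$$\mathbb E\sup_{\mathcal B_L}|S_k(\bar g)-G(\bar g)|=\mathbb E\sup_{\mathcal B_L}\Big|\sum_Id_Ig_I\Big|\lesssim(\omega^d/k)^{1/2}\lesssim k^{-\gamma/(2s)}.$$
Together with (B.6), this proves the lemma. ∎
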